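# Optimal Selection Rules in the Presence of Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee that undervalues one group of applicants can be required to put a member of that group on its short list. Kleinberg and Raghavan determined when this requirement, the Rooney Rule, raises the expected quality of the list. Their theorem covers power law potentials, a sufficiently large number $n$ of applicants, and $k=O(\ln n)$ finalists. They asked how many slots should be reserved, and suggested treating the design of such rules as a delegation problem.

We solve this delegation problem for power laws. For every $n$ and every $k\le n$, reserving a fixed number of slots is optimal among all mechanisms without payments, including randomized ones. We give an exact criterion for the best number, and show that it differs from the group's proportional share by an amount bounded independently of $n$ and $k$. In particular, the level of bias at which the Rooney Rule begins to help is also the level at which any mechanism begins to help.

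## 1 Introduction

An organization that fills a position usually relies on a committee to evaluate the applicants. If the committee has an implicit bias against one group, the organization faces a trade-off. Leaving the committee alone lets the bias distort the short list, while constraining it wastes information that only the committee has.

**The Rooney Rule.** A common compromise is the *Rooney Rule*, which reserves one place on the list for the affected group. Kleinberg and Raghavan [11] introduced a model in which its effect can be computed. Their main theorem gives a function $\phi_k(\alpha,\beta,\delta)$ of the relative group size, the bias, and the power law exponent. For large $n$ and $k=O(\ln n)$, the Rule improves expected utility when $\phi_k>1$ and harms it when $\phi_k<1$. They left open the best choice of $\ell$ in the *$\ell$-th order Rooney Rule*, which reserves $\ell$ places.

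The closest subsequent result is due to Celis, Mehrotra and Vishnoi [4]. For uniformly distributed potentials, they show that proportional reservation recovers a $1-o(1)$ fraction of the unbiased optimum as the list grows. Other work treats bias that evolves over time [3], group-dependent noise [6], and intersecting groups [13]. These papers evaluate particular families of constraints. They do not determine whether some different procedure would do better.

**Delegation.** That question belongs to the theory of delegation, as the conclusion of [11] points out. When the agent's information is one-dimensional, there are well-known conditions under which it is optimal to permit an interval of actions [9, 1, 2]. Fewer solutions are known in higher dimensions. Frankel [7] solves a Gaussian model with quadratic losses. Kleiner [10] gives a general optimality criterion for agents with strictly concave payoffs, along with examples that require non-convex menus or randomization. Delegated hiring has been studied with a continuum of applicants [8] and with repeated vacancies [12]. To our knowledge, the optimal mechanism for the model of [11] has not been determined.

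### 1.1 A Model of Delegated Selection

**Candidates and bias.** We use the model of [11]. There are $m\ge1$ $X$-candidates and $n$ $Y$-candidates; in the notation of [11], $m=\alpha n$. Their potentials $X_i$ and $Y_i$ are independent copies of a variable $Z$ with $\Pr[Z\ge z]=z^{-(1+\delta)}$ for $z\ge1$, where $\delta>0$. The committee perceives the values $X_i/\beta$ and $Y_i$, where $\beta>1$.

There are $k$ slots, with $1\le k\le n$, and we write $K=\min(k,m)$. The organization's utility is the total potential of the finalists. The committee maximizes their expected total perceived value.

**Mechanisms.** The organization knows the parameters but cannot evaluate the candidates. It may commit to any procedure that turns messages from the committee into a lottery over sets of at most $k$ finalists. For example, it may forbid certain combinations, offer a gamble between two lists, or threaten to leave a slot empty. It may also give a bonus to the reported scores of $X$-candidates, although the committee can offset this through its reports.

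A lottery matters only through the probability with which it includes each candidate, and the committee sends whichever message suits it best. A mechanism is therefore described by a *menu*, which is a nonempty compact set
$$M\subseteq\Big\{(x,y)\in[0,1]^m\times[0,1]^n:\ \sum_i x_i+\sum_i y_i\le k\Big\}.$$
The committee picks $(x,y)\in M$ to maximize $x\cdot X/\beta+y\cdot Y$. Its choice is almost surely unique (Lemma 2.1), and we write $U(M)=\mathbb E[x\cdot X+y\cdot Y]$ for the resulting utility.

For $0\le\ell\le K$, the $\ell$-th order Rooney Rule is the menu $\mathcal R_\ell$ of all $k$-element sets with at least $\ell$ $X$-candidates. We write $U_\ell=U(\mathcal R_\ell)$, so that $U_0$ is the utility without intervention.

### 1.2 Main Questions and Results

We first ask when it pays to reserve one more slot. Throughout, "increasing" and "decreasing" are meant in the weak sense, $\mathrm B$ is Euler's beta function, and
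$$a=1+\delta,\qquad \theta=1/a,\qquad b=\beta^{-a}.$$

**Theorem 1.1.** *Let $1\le\ell\le K$ and $r=k-\ell+1$. Define $\phi_{k,\ell}=I(\ell-\theta,r)/I(\ell,r-\theta)$, where*
$$I(u,v)=\sum_{i=0}^{m-\ell}\binom{m-\ell}{i}\frac{(-1)^i}{u+i}\Big[\mathrm B(v,n-r+1)-b^{u+i}\,\mathrm B(u+v+i,n-r+1)\Big].$$
*Then $U_\ell>U_{\ell-1}$ if and only if $\phi_{k,\ell}>1$. Moreover, $\phi_{k,\ell}$ is increasing in $\beta$, $k$ and $m$, and decreasing in $\ell$ and $n$.*

The case $\ell=1$ is an exact form of the main theorem of [11], valid for all $k\le n$. It also extends their monotonicity results, which were asymptotic and, in the case of $\beta$, limited to $k=2$.

Let $\ell^*$ be the number of $\ell\in\{1,\dots,K\}$ with $\phi_{k,\ell}>1$. Theorem 1.1 gives
$$U_0<\dots<U_{\ell^*}\ge\dots\ge U_K,$$
so $\ell^*$ is the best number of slots to reserve. Our main result is that no other mechanism does better.

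**Theorem 1.2.** *Every menu $M$ satisfies $U(M)\le U_{\ell^*}$. In particular, the following are equivalent:*

1. *some mechanism has higher expected utility than no intervention;*
2. *the ordinary Rooney Rule has higher expected utility than no intervention;*
3. *$\phi_{k,1}>1$.*

Finally, we locate $\ell^*$. Let $p=m/(m+n)$ be the share of $X$-candidates in the pool.

**Theorem 1.3.** *For all values of the parameters,*
$$pk-1-\frac{\beta}{(1+\delta)(\beta-1)}\ \le\ \ell^*\ \le\ \lceil pk\rceil .$$

For instance, $pk-3<\ell^*<pk+1$ whenever $\beta\ge2$. The lower bound must depend on $\beta$: with the other parameters fixed, $\ell^*=0$ when $\beta$ is close enough to $1$.

**Other distributions.** Section 3 shows that a Rooney Rule of some order is also optimal among all mechanisms for uniform potentials. For a broad class of further distributions, it is optimal among all restrictions on the number of $X$-finalists.

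### 1.3 An Illustrative Special Case: Three Applicants

Take $m=1$, $n=k=2$ and $\delta=1$. Theorem 1.1 gives
$$\phi_{2,1}=\frac{15-12/\beta}{10-6/\beta^2},$$
which exceeds $1$ exactly when $\beta>(1-1/\sqrt6)^{-1}\approx1.69$. Above this threshold, the optimal mechanism interviews the $X$-candidate and the better $Y$-candidate. Below it, the optimal mechanism leaves the committee alone. The size of the pool matters here: at $\beta=2$ the exact ratio is $18/17$, whereas the large-$n$ formula of [11] with $\alpha=1/2$ gives $7/8$.

### 1.4 When a Lottery Beats Every Quota

Theorem 1.2 depends on the distribution. Suppose that $m=n=k=1$, that potentials are uniform on $\{1,2\}$, and that $\beta=2.1$. An unconstrained committee always takes the $Y$-candidate, so $U_0=U_1=1.5$.

Now offer two options: the $X$-candidate for certain, or the $Y$-candidate with probability $0.9$ and nobody otherwise. The committee takes the first exactly when $(X,Y)=(2,1)$. The expected utility is $(2+0.9+1.8+1.8)/4=1.625$. All preferences are strict, so the example survives a slight smoothing of the distribution.

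This lottery sacrifices some value in order to change the committee's behavior. We will show that under a power law, no such sacrifice improves on the best quota.

## 2 Optimal Selection with Power Law Distributions

We write $X_{[i]}$ and $Y_{[i]}$ for the $i$-th *largest* potential in each group, and we set $t=1/\beta\in(0,1)$.

### 2.1 Preliminaries

A random vector is *stochastically increasing* in a parameter if the expectation of every bounded, coordinatewise increasing function of it is increasing in that parameter. We use the following standard facts; see [14, 17] for the first two.

**Fact 1.** If $f$ and $\bar f$ are densities on $\mathbb R$ and $\bar f/f$ is increasing, then $\bar f$ is stochastically larger than $f$ and has a pointwise smaller hazard rate.

**Fact 2.** Products and convolutions of log-concave functions are log-concave. If $\xi$ has a log-concave density, its distribution and survival functions are log-concave. Hence:

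- its hazard rate is increasing;
- the *overshoot* $\xi-s$ given $\xi>s$ is stochastically decreasing in $s$;
- the *undershoot* $s-\xi$ given $\xi<s$ is stochastically increasing in $s$.

**Fact 3.** Let $f$ and $\kappa$ be log-concave, and let $\xi_s$ have density proportional to $f(x)\kappa(s-x)$. The variables $\xi_s$ can be coupled so that both $\xi_s$ and $s-\xi_s$ are increasing in $s$.

Indeed, both families are stochastically increasing by Fact 1, and the quantile coupling realizes the two orderings at once.

**Fact 4** (Efron [5])**.** A vector of independent variables with log-concave densities, conditioned to have sum $s$, is stochastically increasing in $s$.

**Fact 5.** The $j$-th largest of $m$ draws with distribution function $F$ and density $f$ has density proportional to $F^{m-j}(1-F)^{j-1}f$. This is log-concave if $f$ is. For the power law:

- $\log Z$ is exponential with rate $a$;
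- $X_{[j]}^{-a}\sim\mathrm{Beta}(j,m-j+1)$;
- with $X_{[m+1]}=1$, the spacings $\log X_{[i]}-\log X_{[i+1]}$, $1\le i\le m$, are independent exponentials with rates $ai$ (Rényi [15]).

### 2.2 The Value of One More Reserved Slot

The best list with exactly $j$ $X$-candidates has perceived value
$$W_j=t\sum_{i\le j}X_{[i]}+\sum_{i\le k-j}Y_{[i]}.$$
Under $\mathcal R_j$ the committee obtains $h_j=\max_{j\le i\le K}W_i$. For $1\le j\le K$, put $r=k-j+1$ and define the *gap* and the event that it is positive:
$$g_j=(Y_{[r]}-tX_{[j]})^+,\qquad G_j=\{g_j>0\}.$$
The difference $W_{j-1}-W_j=Y_{[k-j+1]}-tX_{[j]}$ is increasing in $j$. Therefore
$$h_j=W_j\ \text{ and }\ h_{j-1}=W_j+g_j\ \text{ on }G_j,\qquad h_j=h_{j-1}=h_0\ \text{ off }G_j. \tag{1}$$

The $j$-th reserved slot thus matters only on $G_j$, where it replaces $Y_{[r]}$ by $X_{[j]}$. Its value is
$$\Delta_j:=U_j-U_{j-1}=\mathbb E\big[(X_{[j]}-Y_{[r]})\mathbf 1_{G_j}\big].$$
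This is positive exactly when the ratio
$$\phi_{k,j}=\frac{\mathbb E[X_{[j]}\mathbf 1_{G_j}]}{\mathbb E[Y_{[r]}\mathbf 1_{G_j}]} \tag{2}$$
exceeds $1$. Appendix A shows that (2) equals the expression in Theorem 1.1 and proves the monotonicity claims. For $j=1$, (2) is the ratio called $r_k$ in [11], whose large-$n$ limit is their $\phi_k$.

### 2.3 Arbitrary Mechanisms

For a menu $M$, let
$$h_M=\max_{(x,y)\in M}\,(t\,x\cdot X+y\cdot Y).$$
Following a standard idea in mechanism design [16, 10], we express the organization's utility through this indirect utility of the committee. Regard $t$ as a variable, and for a random function $h$ of $t$ define the linear functional
$$\mathcal U[h]=\mathbb E[h]+(1-t)\frac{d}{dt}\mathbb E[h].$$

**Lemma 2.1.** *For every menu $M$ and every $t$, the committee's choice is almost surely unique, $\mathbb E[h_M]$ is differentiable at $t$, and $U(M)=\mathcal U[h_M]$.*

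To compare menus, we therefore need to know how their perceived values respond to a change in the bias. Fix $j$, and let $\Pr_t$ be the law of the potentials reweighted by $g_j/\mathbb E[g_j]$, with expectation $\mathbb E_t$. On $G_j$, we measure distances from the two marginal candidates in units of the gap:
$$N=\frac1{g_j}\Big(tX_{[j]},\ \ \big(t\,|X_{[i]}-X_{[j]}|\big)_{i\le m},\ \ \big(|Y_{[i]}-Y_{[r]}|\big)_{i\le n}\Big).$$
The next lemma is the main technical step.

**Lemma 2.2.** *Under $\Pr_t$, the vector $N$ is stochastically increasing in $t\in(0,1)$.*

Now consider the committee's gain from using $M$ instead of the list with value $W_j$, again in units of the gap:
$$R_j=(h_M-W_j)^+/g_j\ \text{ on }G_j,\qquad R_j=0\ \text{ off }G_j.$$
For any menu, $R_j$ turns out to be a decreasing function of $N$. This yields the following.

**Lemma 2.3.** *For every menu $M$ we have $0\le R_j\le k$, and under $\Pr_t$ the variable $R_j$ is stochastically decreasing in $t$.*

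Lemmas 2.1 and 2.3 are proved in Appendix A, and Lemma 2.2 in Appendix B. With them we can turn any menu into $\mathcal R_{\ell^*}$ without losing utility. As in one-dimensional delegation [1], we fill in missing options and then remove those beyond the cutoff.

*Proof of Theorem 1.2.* Let $M_j=M\cup\mathcal R_j$, so that $h_{M_j}=\max(h_M,h_j)$. Since $h_M\le h_0$, equation (1) gives
$$h_{j-1}-h_j=g_j,\qquad h_{M_{j-1}}-h_{M_j}=g_j(1-R_j)^+,\qquad h_{M_j}-h_j=g_jR_j. \tag{3}$$
By Lemma 2.1, all three quantities have differentiable expectations, and $\mathcal U[g_j]=-\Delta_j$.

Let $\psi(s)$ be either $(1-s)^+$ or $s$, and let
$$\lambda(t)=\mathbb E_t[\psi(R_j)]=\frac{\mathbb E[g_j\psi(R_j)]}{\mathbb E[g_j]}.$$
The product rule gives
$$\mathcal U[g_j\psi(R_j)]=-\lambda(t)\Delta_j+(1-t)\,\mathbb E[g_j]\,\lambda'(t). \tag{4}$$

*Step 1: $U(M)\le U(M_K)$.* The true value of an option is its perceived value plus $(1-t)\,x\cdot X$. If the committee switches to an option in $\mathcal R_K$, the perceived value does not fall. That option contains the top $K$ $X$-candidates, while every option has $\sum_i x_i\le K$. So $x\cdot X$ does not fall either.

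*Step 2: $U(M_j)\le U(M_{j-1})$ for $j>\ell^*$.* Take $\psi(s)=(1-s)^+$. Then $\lambda\ge0$, and $\lambda'\ge0$ by Lemma 2.3. Also $\Delta_j\le0$ by Theorem 1.1. Hence (4) is nonnegative, and by (3) it equals $U(M_{j-1})-U(M_j)$.

*Step 3: $U(M_{\ell^*})\le U_{\ell^*}$.* If $\ell^*=0$, equality holds because $h_{M_0}=h_0$. Otherwise take $j=\ell^*$ and $\psi(s)=s$. Now $\lambda\ge0$, $\lambda'\le0$ and $\Delta_j>0$. Hence (4) is nonpositive, and by (3) it equals $U(M_{\ell^*})-U_{\ell^*}$.

Together the steps give $U(M)\le U_{\ell^*}$. It follows that each of the three listed statements is equivalent to $\ell^*\ge1$. ∎

### 2.4 The Size of the Optimal Quota

We outline the proof of Theorem 1.3, which appears in Appendix A. For the upper bound, a reserved slot can help only if $\mathbb E[X_{[j]}]>\mathbb E[Y_{[r]}]$, and this fails once $j>\lceil pk\rceil$.

For the lower bound, we must account for the conditioning on $G_j$. Integration by parts bounds its effect by a shift of $\eta$ in the ranks $j$ and $r$, where $\eta$ is a hazard rate at the boundary of $G_j$. A large $\eta$ means that the rejected $X$-candidate typically lost by a narrow perceived margin, and so was in fact the stronger one. If the slot does not help, we obtain $\eta\le\theta/(\beta-1)$, and this prevents $j$ from being far below $pk$.

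## 3 Optimal Selection with Other Distributions

Now let $Z$ be any positive variable with finite mean such that $\log Z$ has a log-concave density. This class contains the lognormal, gamma, Weibull and uniform distributions. Define $\phi_{k,\ell}$ by (2), and $\ell^*$ as before. A *count restriction* is a menu consisting of all $k$-element sets whose number of $X$-candidates lies in a prescribed nonempty subset of $\{0,\dots,K\}$.

**Theorem 3.1.** *For every such $Z$:*

1. *$U_\ell>U_{\ell-1}$ if and only if $\phi_{k,\ell}>1$, and $\phi_{k,\ell}$ has the monotonicity properties stated in Theorem 1.1.*
2. *$U(M)\le U_{\ell^*}$ for every count restriction $M$.*
3. *If $Z$ is uniform on $[0,1]$, then $U(M)\le U_{\ell^*}$ for every menu $M$.*

Part 3 identifies an exactly optimal mechanism, at every size, for the uniform selection problem that [4] treats asymptotically. The proof is in Appendix C.

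## 4 Conclusion

Under power law potentials, an organization that must act through a biased committee can do no better than to reserve $\ell^*$ slots and leave the remaining choices to the committee. The number $\ell^*$ is given by an exact criterion, and it never exceeds the affected group's proportional share rounded up. These conclusions concern the expected potential of a single short list; they do not weigh other reasons for seeking representation.

Several questions remain. We do not know whether part 3 of Theorem 3.1 extends to every distribution in Section 3, although Section 1.4 shows that some assumption is needed. It would also be interesting to find the optimal mechanism when there are several affected groups, or when the organization is uncertain about $\beta$.

## Appendix A. Proofs for Section 2

In all the appendices we write
$$P=\log X_{[j]},\qquad Q=\log Y_{[r]},\qquad \tau=\log\beta=-\log t.$$
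The densities $f_P$ and $f_Q$ are log-concave by Fact 5. For the power law we also use the independent variables
$$S=X_{[j]}^{-a}\sim\mathrm{Beta}(j,m-j+1),\qquad T=Y_{[r]}^{-a}\sim\mathrm{Beta}(r,n-r+1),$$
in terms of which $G_j=\{S>bT\}$.

*Proof of Theorem 1.1.* Let $j=\ell$. Expanding $(1-s)^{m-j}$ shows that
$$I(u,v)=\int_0^1w^{v-1}(1-w)^{n-r}\int_{bw}^1s^{u-1}(1-s)^{m-j}\,ds\,dw.$$
Since $X_{[j]}=S^{-\theta}$ and $Y_{[r]}=T^{-\theta}$, the numerator and denominator of (2) are $I(j-\theta,r)$ and $I(j,r-\theta)$, divided by the same normalizing constant. This proves the criterion.

For monotonicity, write $\phi$ for the ratio (2) and treat $j$ and $r$ as separate parameters. Let $F$ be the distribution function of $\log Z$.

*Dependence on $\beta$.* Under the law reweighted by $Y_{[r]}$, $\phi$ is the mean of $X_{[j]}/Y_{[r]}$ given that this ratio is below $\beta$. So $\phi$ is increasing in $\beta$.

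*Dependence on $r$ and $n$.* Conditioning on $Q$ shows that $\phi$ is the average of
$$\beta\,\mathbb E\big[e^{-(q+\tau-P)}\mid P<q+\tau\big]$$
against the density proportional to $e^q\Pr[P<q+\tau]f_Q(q)$. The displayed function is decreasing in $q$ by Fact 2. Raising $r$ by one multiplies the density by a constant times the decreasing function $(1-F)/F$. Raising $n$ by one multiplies it by a constant times $F$. By Fact 1, $\phi$ is increasing in $r$ and decreasing in $n$.

*Dependence on $j$ and $m$.* Likewise, $1/\phi$ is the average of
$$t\,\mathbb E\big[e^{Q-(s-\tau)}\mid Q>s-\tau\big]$$
against the density proportional to $e^s\Pr[Q>s-\tau]f_P(s)$. This function is decreasing in $s$ by Fact 2. The same argument shows that $1/\phi$ is increasing in $j$ and decreasing in $m$.

Raising $k$ raises $r$, while raising $\ell$ raises $j$ and lowers $r$. The claims follow. ∎

*Proof of Lemma 2.1.* The support function of $M$ is finite and convex, so it is differentiable almost everywhere. At each point of differentiability, the maximizer is unique and equals the gradient. Since $(tX,Y)$ has a density, almost surely the committee has a unique choice $(x,y)$ and $\partial_th_M=x\cdot X$.

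The difference quotients of $h_M$ in $t$ are bounded by the integrable variable $\sum_iX_i$. Dominated convergence gives $\frac d{dt}\mathbb E[h_M]=\mathbb E[x\cdot X]$. Finally, $x\cdot X+y\cdot Y=h_M+(1-t)\,x\cdot X$. ∎

*Proof of Lemma 2.3.* The rankings of the candidates within the two groups are uniform and independent of the order statistics. This remains true under $\Pr_t$. Condition on these rankings, and index the coordinates of each option by rank.

For $(x,y)\in M$, let
$$\gamma=\sum_i y_i-(k-j)\le k,\qquad \varepsilon=k-\sum_i x_i-\sum_i y_i\ge0,$$
so that $\sum_i x_i-j=-\gamma-\varepsilon$. The quantities $x_i-\mathbf 1_{i\le j}$ and $X_{[i]}-X_{[j]}$ have a nonpositive product. So do $y_i-\mathbf 1_{i<r}$ and $Y_{[i]}-Y_{[r]}$. Centering the two groups at $X_{[j]}$ and $Y_{[r]}$ therefore gives, on $G_j$,
$$\begin{aligned}t\,x\cdot X+y\cdot Y-W_j={}&\gamma g_j-\varepsilon\,tX_{[j]}-\sum_i|x_i-\mathbf 1_{i\le j}|\;t\,|X_{[i]}-X_{[j]}|\\&-\sum_i|y_i-\mathbf 1_{i<r}|\;|Y_{[i]}-Y_{[r]}|.\end{aligned} \tag{5}$$
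After division by $g_j$, the right side is a decreasing function of $N$ that is at most $k$ and has no other dependence on $t$. Maximizing over $M$ and taking the positive part preserves these properties. Now apply Lemma 2.2. ∎

*Proof of Theorem 1.3.* **Upper bound.** Suppose $\lceil pk\rceil+1\le j\le K$. Then $j\ge2$, $j-1\ge pk$ and $r\le(1-p)k$. By Jensen's inequality,
$$\mathbb E[X_{[j]}]\le(\mathbb E S^{-1})^\theta=\Big(\frac m{j-1}\Big)^\theta\le\Big(\frac{m+n}k\Big)^\theta<\Big(\frac{n+1}r\Big)^\theta=(\mathbb E T)^{-\theta}\le\mathbb E[Y_{[r]}].$$
Off $G_j$ we have $X_{[j]}\ge Y_{[r]}$, so $\Delta_j\le\mathbb E[X_{[j]}-Y_{[r]}]<0$. Hence $\ell^*\le\lceil pk\rceil$.

**Lower bound.** Since $k\le n$, we have $K\ge pk$. So the claim is immediate if $\ell^*=K$ or $\ell^*=k-1$. Otherwise let $j=\ell^*+1$. Then $j\le K$, $r\ge2$ and $\phi_{k,j}\le1$.

Let $\mathbb E'$ and $\mathbb E''$ denote expectations under the laws reweighted by $T^{-\theta}$ and $T^{-1-\theta}$. These change only the first beta parameter of $T$, to $r-\theta$ and $r-1-\theta>0$ respectively. Under both laws, $\log S$ and $\log T$ have log-concave densities, and so does $L=\log(S/T)$. Let $\eta'$ and $\eta$ be the hazard rates of $L$ at $\log b$ under the first and second law. Note that $G_j=\{L>\log b\}$.

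*Bounding the hazard rates.* By Fact 2, under the first law the overshoot of $L$ over $\log b$ is stochastically smaller than an exponential of rate $\eta'$. Thus
$$1\ge\phi_{k,j}=\mathbb E'[e^{-\theta L}\mid G_j]\ge\beta\,\frac{\eta'}{\eta'+\theta},$$
and so $\eta'\le\theta/(\beta-1)$.

The ratio of the second density of $L$ to the first is proportional to $\mathbb E'[T^{-1}\mid L]$. This is increasing in $L$, by Fact 3 applied to the sum $L=(-\log T)+\log S$. Fact 1 now gives
$$\eta\le\eta'\le\frac\theta{\beta-1}. \tag{6}$$

*Comparing conditional means.* Jensen's inequality gives $1\ge\phi_{k,j}\ge\mathbb E'[S/T\mid G_j]^{-\theta}$. Hence $\mathbb E'[(S-T)T^{-1}\mathbf 1_{G_j}]\ge0$, which says that
$$\mathbb E''[S\mid G_j]\ge\mathbb E''[T\mid G_j]. \tag{7}$$

The $\mathrm{Beta}(u,v)$ density $f$ satisfies the classical identity
$$\big(s(1-s)f(s)\big)'=\big(u-(u+v)s\big)f(s).$$
Work under the second law, with densities extended by zero outside $(0,1)$. Integrating the identity over $S>bT$, and then over $T<S/b$, yields
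$$\mathbb E''\big[((m+1)S-j)\mathbf 1_{G_j}\big]=\mathbb E''\big[bT(1-bT)f_S(bT)\big]\le\mathbb E''\big[bTf_S(bT)\big],$$
$$\mathbb E''\big[(r-1-\theta-(n-\theta)T)\mathbf 1_{G_j}\big]=\mathbb E''\big[\tfrac Sb(1-\tfrac Sb)f_T(\tfrac Sb)\big]\le\mathbb E''\big[\tfrac Sbf_T(\tfrac Sb)\big].$$
Both final expressions equal the density of $L$ at $\log b$. Divide by the probability of $G_j$, and use (7) and $r-1=k-j$:
$$\frac{j+\eta}{m+1}\ge\mathbb E''[S\mid G_j]\ge\mathbb E''[T\mid G_j]\ge\frac{k-\theta-(j+\eta)}{n-\theta}.$$
Therefore
$$j+\eta\ge(k-\theta)\frac{m+1}{m+n+1-\theta}\ge p(k-\theta).$$
With (6), this gives
$$\ell^*=j-1\ge pk-1-\theta-\frac\theta{\beta-1}=pk-1-\frac{\theta\beta}{\beta-1}.\qquad∎$$

## Appendix B. Lemmas for Power Laws

The difficulty in Lemma 2.2 comes from the $X$-candidates ranked below $j$. As the bias grows, their log-distances from $X_{[j]}$ tend to grow under the reweighted law. The next lemma will show that the logarithmic gap grows proportionally at least as fast.

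**Lemma B.1.** *Let $J\ge0$ and $u,\nu_1,\dots,\nu_J>0$. Let $(\sigma_0,\dots,\sigma_J)$ have density proportional to*
$$(e^{u\sigma_0}-1)\exp\Big(-\sum_{i=1}^J\nu_i\sigma_i\Big)$$
*on the simplex $\{\sigma_i>0,\ \sum_{i=0}^J\sigma_i=1\}$. Then $\rho=(\sigma_i/\sigma_0)_{1\le i\le J}$ is stochastically decreasing in each of $u,\nu_1,\dots,\nu_J$.*

*Proof.* We use induction on $J$, the case $J=0$ being vacuous. Let $\Phi$ be bounded and increasing.

*Raising $u$.* Given $\sigma_0=s$, the other coordinates are independent exponentials with rates $\nu_i$, conditioned to have sum $1-s$. This law does not involve $u$, and it is stochastically decreasing in $s$ by Fact 4. Dividing by $s$ reinforces the decrease, so $\mathbb E[\Phi(\rho)\mid\sigma_0=s]$ is decreasing in $s$.

For $\bar u>u$, the ratio $(e^{\bar us}-1)/(e^{us}-1)$ is increasing in $s$. Indeed, its logarithmic derivative is
$$\frac{\bar u}{1-e^{-\bar us}}-\frac u{1-e^{-us}},$$
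which is nonnegative because $x/(1-e^{-x})$ is increasing. By Fact 1, raising $u$ makes $\sigma_0$ stochastically larger, and so it lowers $\mathbb E[\Phi(\rho)]$.

*Raising $\nu_i$.* Condition on $\sigma_i=s$, and divide the remaining coordinates by $1-s$. The resulting vector has the law in the lemma for $J-1$, with parameters $(1-s)u$ and $(1-s)\nu_{i'}$ for $i'\ne i$. This law does not involve $\nu_i$. By the inductive hypothesis, applied to one parameter at a time, $(\rho_{i'})_{i'\ne i}$ is stochastically increasing in $s$. Moreover,
$$\rho_i=\frac s{1-s}\Big(1+\sum_{i'\ne i}\rho_{i'}\Big)$$
is increasing in $s$ and in the other ratios. So $\mathbb E[\Phi(\rho)\mid\sigma_i=s]$ is increasing in $s$. By Fact 1, raising $\nu_i$ makes $\sigma_i$ stochastically smaller, and so it lowers $\mathbb E[\Phi(\rho)]$. ∎

*Proof of Lemma 2.2.* We show that $N$ is stochastically decreasing in $\tau$. Put
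$$w=Q+\tau,\qquad z=w-P,\qquad \kappa(z)=(1-e^{-z})^+.$$
The function $\kappa$ is log-concave, and $g_j=e^Q\kappa(z)$.

*Step 1: the law of $Q$.* Under $\Pr_t$, the variable $Q$ has density proportional to
$$e^qf_Q(q)\cdot(\kappa*f_P)(q+\tau).$$
Both factors are log-concave. By Fact 3 applied to $-Q$, there is a coupling in which $Q$ is decreasing in $\tau$ and $w$ is increasing in $\tau$.

*Step 2: $N$ in terms of spacings.* Let $d_i=\log X_{[i]}-\log X_{[i+1]}$, and define $d'_i$ likewise for the $Y$-candidates. Then $P=\sum_{i\ge j}d_i$ and $Q=\sum_{i\ge r}d'_i$. The weight $g_j$ does not involve $(d_i)_{i<j}$ or $(d'_i)_{i<r}$. By Fact 5, these spacings keep their original law and remain independent of the others, so we may hold them fixed.

Let $\rho_i=d_i/z$ for $i\ge j$. On $G_j$ we have $g_j=tX_{[j]}(e^z-1)=Y_{[r]}(1-e^{-z})$. So the first coordinate of $N$ is $1/(e^z-1)$, and its nonzero $X$-coordinates are
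$$\frac{e^{d_i+\dots+d_{j-1}}-1}{e^z-1}\quad(i<j),\qquad\frac{1-e^{-z(\rho_j+\dots+\rho_{i-1})}}{e^z-1}\quad(i>j).$$
Its nonzero $Y$-coordinates are
$$\frac{e^{d'_i+\dots+d'_{r-1}}-1}{1-e^{-z}}\quad(i<r),\qquad\frac{1-e^{-(d'_r+\dots+d'_{i-1})}}{1-e^{-z}}\quad(i>r).$$
Each is increasing in $\rho$ and in $d'=(d'_i)_{i\ge r}$, and decreasing in $z$. For the $X$-coordinates with $i>j$, the last claim holds because $(1-e^{-cz})/z$ and $z/(e^z-1)$ are both decreasing in $z$, for any $c\ge0$.

Since $z=w/(1+\sum_{i\ge j}\rho_i)$, the vector $N$ is a function of $(w,\rho,d')$ that is decreasing in $w$ and increasing in $\rho$ and $d'$.

*Step 3: the conditional law of the spacings.* Given $Q=q$, the vectors $\rho$ and $d'$ are independent. The vector $d'$ consists of independent exponentials conditioned to have sum $q$, so it is stochastically increasing in $q$ by Fact 4.

The vector $(z,d_j,\dots,d_m)$ has positive coordinates with sum $w$. Its density is proportional to
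$$(1-e^{-z})\prod_{i\ge j}e^{-aid_i}=e^{-w}(e^z-1)\prod_{i\ge j}e^{-(ai-1)d_i}.$$
After division by $w$, this is the law in Lemma B.1 with $u=w$ and rates $(ai-1)w$. These rates are positive because $a>1$. Hence $\rho$ is stochastically decreasing in $w$.

By Steps 2 and 3, for bounded increasing $\Phi$ we have $\mathbb E_t[\Phi(N)\mid Q]=\Psi(w,Q)$, where $\Psi$ is a fixed function, decreasing in its first argument and increasing in its second. Under the coupling of Step 1, $\Psi(w,Q)$ is decreasing in $\tau$. ∎

## Appendix C. Proofs for Section 3

*Proof of Theorem 3.1.* Section 2.2 and Lemma 2.1 use only that $Z$ is positive and has a density and a finite mean. The monotonicity argument for Theorem 1.1 uses in addition only that $\log Z$ has a log-concave density. This proves part 1.

The proof of Theorem 1.2 now applies to any menu $M$ that satisfies the conclusion of Lemma 2.3. We verify this conclusion in the two remaining cases, keeping the notation $w$, $z$ and $\kappa$ from Appendix B.

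*Part 2.* On $G_j$, a list with at least $j$ $X$-candidates has perceived value at most $W_j$. So for a count restriction, $R_j$ is the maximum of $0$ and the ratios $(W_i-W_j)/g_j$ over the permitted counts $i<j$. By (5), it is a decreasing function of only the following coordinates of $N$:
$$\frac{e^{\log X_{[i]}-P}-1}{e^z-1}\quad(i<j),\qquad\frac{1-e^{-(Q-\log Y_{[i]})}}{1-e^{-z}}\quad(i>r).$$

Given $(P,Q)$, the differences $\log X_{[i]}-P$ for $i<j$ are the order statistics of independent overshoots of $\log Z$ over $P$. Independently, the differences $Q-\log Y_{[i]}$ for $i>r$ are the order statistics of independent undershoots below $Q$. The reweighting depends only on $(P,Q)$, so it does not affect these conditional laws. By Fact 2, the conditional expectation of an increasing function of $R_j$ is a fixed function of $(P,Q,z)$ that is increasing in $P$ and $z$ and decreasing in $Q$.

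Step 1 in the proof of Lemma 2.2 uses only log-concavity. It gives a coupling in which $Q$ decreases and $w$ increases with $\tau$. Given $Q$, the density of $P$ is proportional to $f_P(s)\kappa(w-s)$. By Fact 3, we can extend the coupling so that $P$ and $z=w-P$ both increase with $\tau$. Hence $R_j$ is stochastically increasing in $\tau$, and so stochastically decreasing in $t$.

*Part 3.* It suffices to prove Lemma 2.2 for the uniform distribution, since Lemma 2.3 then follows as before. Write
$$u=X_{[j]},\qquad v=tu,\qquad Y_{[r]}=v+(1-v)\sigma.$$
On $G_j$ we have $\sigma\in(0,1)$ and $g_j=(1-v)\sigma$.

Write $X_{[i]}=u+(1-u)\xi_i$ for $i<j$, and $X_{[i]}=u(1-\xi_i)$ for $i>j$. Define $\xi'_i$ for the $Y$-candidates in the same way, relative to $Y_{[r]}$. For uniform potentials, $(\xi,\xi')$ is independent of $(X_{[j]},Y_{[r]})$. Under $\Pr_t$ it therefore remains independent and keeps its law.

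With $\mu=v/((1-v)\sigma)$, the nonzero coordinates of $N$ have the forms
$$\mu,\qquad\frac{1-u}u\,\mu\,\xi_i,\qquad\mu\,\xi_i,\qquad\frac{1-\sigma}\sigma\,\xi'_i,\qquad(1+\mu)\,\xi'_i.$$
As functions of $(u,v,\sigma)$, all are increasing in $v$ and decreasing in $u$ and $\sigma$.

Given $u$, the density of $\sigma$ is proportional to
$$\sigma(1-\sigma)^{r-1}\Big(\sigma+\frac v{1-v}\Big)^{n-r},$$
so $\sigma$ is stochastically decreasing in $v$ by Fact 1. The density of $P=\log u$ is proportional to $f_P(s)\chi(\tau-s)$, where
$$\chi(s)=\int e^qf_Q(q)\kappa(q+s)\,dq$$
is log-concave by Fact 2. By Fact 3, there is a coupling in which both $P=\log u$ and $\tau-P=-\log v$ increase with $\tau$.

Thus, as $\tau$ grows, $u$ increases, $v$ decreases, and $\sigma$ increases stochastically. It follows that $N$ is stochastically decreasing in $\tau$, as required. ∎
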